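# THE PRICE OF A CONSTANT REGULARIZER IN APPROACHABILITY-BASED UNCONSTRAINED REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon (2026) derives unconstrained regret minimizers from Blackwell's approachability by following the regularized leader on a lifted cone. Blackwell's own regularizer is constant in time and homogeneous of degree 2. Kwon gives up homogeneity for bounded payoff vectors, and also constancy for unbounded ones. We prove that both concessions are necessary within this framework, and we quantify them.

With a 2-homogeneous regularizer, a regret bound $F(\|a\|)\sqrt T$ against every comparator $a$ requires $F(\alpha)=\exp(\Omega(\alpha^2))$, and this growth is attained. In contrast, for bounded payoff vectors, general constant regularizers reproduce with arbitrarily small loss every achievable bound that is concave in the sum $V_T$ of squared payoff norms and satisfies a growth condition. For arbitrary payoff vectors with largest norm $G$, we consider bounds $O(\|a\|^2+\sqrt{1+V_T})+\tilde O(\|a\|\sqrt{1+V_T})+\Gamma(G)$. The best overhead $\Gamma$ for a constant regularizer is $\Theta(G^4\log G)$, whereas a time-dependent one achieves $O(G^2\log G)$. We also find the exact order for every comparator penalty $\|a\|^p$, $p>1$, and every regret $V_T^\beta$ at the origin, $0<\beta\leqslant 1/2$.

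Finally, constant regularizers with $O(\sqrt T)$ regret at the origin cannot adapt per coordinate, and Kwon's Blackwell-like bounds for convex optimization and fixed points never improve the rate in $T$.

**Contents.** 1. Introduction · 2. Comparison of states · 3. From regret bounds to regularizers · 4. Homogeneous regularizers · 5. Bounded payoff vectors · 6. Unbounded payoff vectors · 7. Convex optimization and fixed point iterations · 8. Conclusion and perspectives · References · Appendix

## 1. Introduction

1.1. **Unconstrained OLO via approachability.** In unconstrained online linear optimization (OLO), at each stage $t\geqslant1$ the Decision Maker picks $a_t\in\mathbb R^d$, and Nature then reveals a payoff vector $u_t\in\mathbb R^d$. Blackwell's reduction summarizes the play by the *state*

$$R_T=(z_T,\zeta_T)=\sum_{t=1}^T\big(u_t,-\langle u_t,a_t\rangle\big).$$

The state determines the regret against every comparator $a\in\mathbb R^d$:

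$$\operatorname{Reg}_T(a)=\sum_{t=1}^T\langle u_t,a-a_t\rangle=\langle R_T,(a,1)\rangle.$$

Kwon (2026) extends the approach of Blackwell (1956) to this problem. A *regularizer* is a proper, lower semicontinuous, strictly convex function $h$ on $\mathbb R^{d+1}$ whose conjugate $h^*$ is finite, and hence differentiable. We call it *admissible* if $\nabla h^*$ takes its values in the cone $\mathcal K=\{(w,\xi):\xi>0\}\cup\{0\}$. The algorithm with *constant regularizer* $h$ plays

$$a_{t+1}=\mathfrak a(\nabla h^*(R_t)),\quad t\geqslant 0,\qquad\text{where }\ \mathfrak a(w,\xi)=w/\xi,\quad \mathfrak a(0)=0. \tag{1}$$

It has no learning rate, and it stores neither the time nor the sizes of past payoff vectors.

The class (1) also contains the mirror descent algorithms of Kwon (2026, Section 5) whose comparator domain is the whole half-space $\{\xi\geqslant 0\}$. Indeed, the assumptions made there force the interior of the domain of the mirror map $H$ into $\{\xi>0\}$. No projection then occurs, and one recovers (1) with $h=H-\langle\nabla H(x_1),\cdot\rangle$.

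1.2. **Two departures from Blackwell's algorithm.** Set $V_T=\sum_{t\leqslant T}\|u_t\|^2$ and $G_T=\max_{t\leqslant T}\|u_t\|$. Kwon explains the adaptivity of Blackwell's algorithm by the 2-homogeneity of its regularizer. For unconstrained OLO with $\|u_t\|\leqslant1$, however, he adds a term that is not 2-homogeneous. For arbitrary payoff vectors, he further adds a term depending on $G_t$. His Theorem 9.3 then implies

$$\operatorname{Reg}_T(a)=O\Big(\|a\|^2+\big(1+\|a\|\sqrt{\log(1+\|a\|)}\big)\sqrt{V_T}+G_T^2\log(2+G_T)\Big), \tag{2}$$

where we used $G^2\log(1+V/G)\leqslant2\sqrt V+G^2\log(1+G^3)$. Cutkosky and Mhammedi (2024) had obtained the same bound up to logarithms, and Grand-Clément et al. (2026, Section 8) also keep track of $G_t$. We ask whether better regularizers could avoid these departures, and how far the class (1) reaches.

1.3. **Contributions.** Most of our lower bounds come from one property, proved in Section 2. Given any two states of (1), Nature can move along a straight line from one of them and obtain at least the regret of the other, against all comparators at once. Different kinds of difficulty are therefore ranked on a single scale.

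Section 4 treats 2-homogeneous regularizers. The best bound of the form $F(\|a\|)\sqrt T$ has $F(\alpha)=\exp(\Theta(\alpha^2))$. Scale invariance alone does not explain this, since the scale-free algorithm of Orabona and Pál (2018) achieves $F(\alpha)=O(1+\alpha^2)$.

Section 5 shows that, without homogeneity, constant regularizers are universal for bounded payoff vectors. They match, up to an arbitrarily small loss, every achievable bound that is concave in $V_T$ and satisfies a growth condition. Some such condition is needed, because only the trivial algorithm in (1) has bounded regret at the origin. We also rule out per-coordinate adaptivity, one of the directions proposed by Kwon, for algorithms (1) with $O(\sqrt T)$ regret at the origin.

Section 6 determines the optimal dependence on $G_T$, logarithm included. In (2), a constant regularizer must replace $G^2\log G$ by $G^4\log G$. With comparator penalty $\|a\|^p$, $p>1$, and regret $V_T^\beta$ at the origin, $0<\beta\leqslant1/2$, the optimal overhead is

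$$\Theta\big(G^{q^2/(2\beta)}\log^{q/2}G\big),\qquad q=\frac p{p-1}.$$

The lower bound holds for every locally Lipschitz function of the state as well.

Section 7 concerns Kwon's *Blackwell-like* bounds, which retain $h^*(R_T)$ instead of bounding it by a multiple of $T$. In his applications to convex optimization and fixed points, we show that $h^*(R_T)$ is of order $T$ on every instance.

1.4. **Related work.** Strategies that depend only on the regret vector were studied on the simplex by Hart and Mas-Colell (2001). For unknown $G_T$, lower bounds were given by Cutkosky and Boahen (2017), Mhammedi and Koolen (2020) and Cutkosky and Mhammedi (2024). Those apply to all algorithms, so they cannot exceed the known upper bounds. Ours apply to a restricted class and do exceed them. We know of no earlier separation between the class (1) and general algorithms.

We borrow the use of one large adverse payoff vector from these works. Lemma 2.4 is a form of the random walk argument of Streeter and McMahan (2012) and Orabona (2013). The monotonicity of $h^*(R_t)$ is noted by Kwon (2026, Appendix F.2) and Grand-Clément et al. (2026, Remark 5.2).

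On bounded symmetric domains, universality of regularization is known up to a logarithmic factor (Srebro et al., 2011) and up to a constant factor (Gatmiry et al., 2024). Theorem 5.1 has factor $1+\varepsilon$ and concerns anytime, comparator-dependent bounds. Its proof uses a value function, as in Foster et al. (2018). Determining a scale implicitly from the state, as we do in Section 3, goes back to NormalHedge (Chaudhuri et al., 2009).

1.5. **Definitions and notation.** Norms are Euclidean and algorithms are deterministic. The letter $e$ denotes a unit vector, and homogeneous means positively homogeneous. We write $\Phi=h^*$ and $\rho(a,u)=(u,-\langle u,a\rangle)$. The Bregman divergence of $g$ is $D_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$. We use Kwon's functions

$$\phi(s)=1+s\big(1+\log(1+s)\big),\qquad f(x)=\sqrt{\phi(\|x\|^2)},\qquad \psi(r)=(1+r)\log(1+r)-r.$$

## 2. Comparison of states

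Let $h$ be admissible. Since the action depends only on the state, the play can be started from any state.

**Lemma 2.1.** *$\Phi$ is nondecreasing in its last variable, and $\Phi(R_t)$ is nondecreasing along every play.*

*Proof.* The first claim holds because $\nabla\Phi\in\mathcal K$. By the definition of $\mathfrak a$, we have $\langle\nabla\Phi(R_{t-1}),\rho(a_t,u_t)\rangle=0$. Convexity gives the second claim. □

**Definition 2.2.** The *slide* from a state $R=(z,\zeta)$ to $z'$ in $n$ steps is the sequence of $n$ payoff vectors equal to $(z'-z)/n$. We say that $R$ *dominates* $R'=(z',\zeta')$ if, for every $n\geqslant1$, this slide ends at a state $(z',\zeta'')$ with $\zeta''\geqslant\zeta'$.

**Lemma 2.3.** *Of any two states, one dominates the other.*

*Proof.* Name the states so that $\Phi(R)\geqslant\Phi(R')$, with $\zeta\geqslant\zeta'$ in case of equality. Suppose that a slide from $R$ ends at $R''=(z',\zeta'')$ with $\zeta''<\zeta'$. Lemma 2.1 gives

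$$\Phi(R)\leqslant\Phi(R'')\leqslant\Phi(R')\leqslant\Phi(R).$$

Thus $\Phi$ is constant on $[R'',R']$, and its last partial derivative vanishes at $R'$. Since $\nabla\Phi(R')\in\mathcal K$, the whole gradient vanishes, so the common value is $\min\Phi$. Every state of the slide then minimizes $\Phi$, and every action is $0$. Hence $\zeta''=\zeta\geqslant\zeta'$, a contradiction. □

The next lemma holds for any algorithm.

**Lemma 2.4.** *Let $k$ divide $n$, and suppose that $\operatorname{Reg}_n(0)\leqslant b$ for all sequences in $\{e,-e\}^n$. Then one of these sequences leads to a state $(xe,\zeta)$ with*

$$\tfrac12\sqrt{kn}\leqslant x\leqslant3\sqrt{kn},\qquad\zeta\geqslant-13^kb.$$

*Proof.* Draw the signs independently and uniformly. Then $\mathbb E\zeta_n=0$, so $b\geqslant0$.

A sum $S$ of $m$ signs satisfies $\mathbb ES^4\leqslant3m^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\geqslant\sqrt m/2)\geqslant3/32$. Apply this to $k$ blocks of length $n/k$, and apply Hoeffding's inequality to the whole sum. The event $A=\{\frac12\sqrt{kn}\leqslant x\leqslant3\sqrt{kn}\}$ then satisfies

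$$\mathbb P(A)\geqslant(3/32)^k-90^{-k}\geqslant13^{-k}.$$

The claim follows from $0=\mathbb E\zeta_n\leqslant b+\mathbb P(A)\max_A\zeta_n$. □

## 3. From regret bounds to regularizers

Our explicit algorithms are specified by a family of candidate regret bounds. The algorithm finds the smallest bound that currently holds and plays the comparator at which it is tight. The following lemma is proved in Appendix A.1.

**Lemma 3.1.** *Let $(\theta,a)\mapsto B_\theta(a)$ be continuous on $\mathbb R_+\times\mathbb R^d$ and continuously differentiable for $\theta>0$. Assume the following.*

*(a) $B_0$ is convex and differentiable, with $B_0(0)=0$ and $\nabla B_0(0)=0$. For $\theta>0$, $B_\theta$ is strictly convex and superlinear.*

*(b) For each $a$, $\theta\mapsto B_\theta(a)$ is concave, and is $o(\theta)$ at infinity.*

*(c) The function $m(\theta)=\inf_a(B_\theta(a)-B_0(a))/\|(a,1)\|$ satisfies $m(\theta)/\theta\to\infty$ as $\theta\to0$, and $m(\theta)\to\infty$ as $\theta\to\infty$.*

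*Then*

$$\Phi(R)=\min\{\theta\geqslant0:\ \langle R,(a,1)\rangle\leqslant B_\theta(a)\text{ for all }a\}$$

*is the conjugate of an admissible regularizer, with $h(\xi a,\xi)=\sup_{\theta\geqslant0}\{\xi B_\theta(a)-\theta\}$ for $\xi>0$. Along the play of (1), set $\theta_t=\Phi(R_t)$. Then $\operatorname{Reg}_t$ is the tangent to $B_{\theta_t}$ at $a_{t+1}$, and*

$$B_{\theta_t}(a_{t+1})-B_{\theta_{t-1}}(a_{t+1})=\langle u_t,a_{t+1}-a_t\rangle-D_{B_{\theta_{t-1}}}(a_{t+1},a_t). \tag{3}$$

## 4. Homogeneous regularizers

**Theorem 4.1.** *(i) Let $h$ be admissible and 2-homogeneous, and let $F\colon\mathbb R_+\to\mathbb R_+$. Suppose that (1) guarantees $\operatorname{Reg}_T(a)\leqslant F(\|a\|)\sqrt T$ for all $a$, all $T\geqslant1$ and all payoff vectors in the unit ball. Then $F(0)>0$ and*

$$\liminf_{\alpha\to\infty}\frac{\log F(\alpha)}{\alpha^2}\geqslant\frac{\log2}{F(0)^2}.$$

*(ii) For $\lambda>0$, the 2-homogeneous regularizer given by $h(\xi a,\xi)=\frac14\xi^2\exp(2\|a\|^2/\lambda^2)$ is admissible. For arbitrary payoff vectors, it guarantees*

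$$\operatorname{Reg}_T(a)\leqslant2\lambda\exp(\|a\|^2/\lambda^2)\,G_T\sqrt T.$$

In (ii), the limit considered in (i) equals $4/F(0)^2$. The two assertions thus match up to the numerical constant in the exponent.

*Proof.* (i) The function $\Phi$ is nonnegative and 2-homogeneous, so rescaling all payoff vectors leaves the actions unchanged. Hence $\operatorname{Reg}_t(0)\leqslant F(0)G_t\sqrt t$ for all sequences. Taking $u_t=-La_t$ with $L\to\infty$ shows that, after every history,

$$\|a_t\|\leqslant F(0)\sqrt t. \tag{4}$$

From now on, payoff vectors are multiples of $e$. The function $N(x,\zeta)=\sqrt{\Phi(xe,\zeta)}$ is 1-homogeneous with convex sublevel sets, so it is sublinear. Where $N=0$, the action is $0$. Where $N(P)>0$, let $s(P)$ be the component of the action along $e$. There, $s$ is continuous and 0-homogeneous, $\nabla N(P)$ is a positive multiple of $(s(P),1)$, and

$$\langle\nabla N(P),P'\rangle\leqslant N(P')\ \text{ for all }P',\quad\text{with equality for }P'=P. \tag{5}$$

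We claim that $N(1,-\alpha)>0$ for every $\alpha\in\mathbb R$. Otherwise (5) gives $s\leqslant\alpha$ wherever $s$ is defined. The constant sequence $u_t=e$ then causes regret at least $T$ against $(|\alpha|+1)e$, contradicting the guarantee.

Define $\chi(\alpha)=\sup\{\alpha x+\zeta:N(x,\zeta)\leqslant1\}$. We first bound $\chi$ by a multiple of $F$.

By Lemma 2.4 with $k=1$, some $n$ unit payoff vectors lead to a state $(x_ne,\zeta_n)$ with $\sqrt n/2\leqslant x_n\leqslant3\sqrt n$ and $\zeta_n\geqslant-26F(0)x_n$. At this state, $N\geqslant2c\sqrt n$, where $c=N(1,-26F(0))/4>0$.

Fix $(x,\zeta)$ with $N(x,\zeta)\leqslant1$, and slide to $c\sqrt n\,xe$ in $n$ steps. For large $n$, these steps lie in the unit ball. By Lemma 2.1, the final value of $N$ exceeds $N(c\sqrt n\,x,c\sqrt n\,\zeta)$, so the last coordinate of the final state exceeds $c\sqrt n\,\zeta$. The guarantee gives $c\sqrt n(\alpha x+\zeta)\leqslant F(\alpha)\sqrt{2n}$. Therefore

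$$\chi(\alpha)\leqslant\sqrt2\,F(\alpha)/c,\qquad\alpha\geqslant0. \tag{6}$$

We now bound $\chi$ from below. Set $\alpha_0=0$ and $\alpha_{j+1}=s(1,-\alpha_j)$. If an action has component $\alpha$ along $e$ and the next payoff vector is $Le$, the new state divided by $L$ tends to $(e,-\alpha)$ as $L\to\infty$. By induction and continuity of $s$, each $\alpha_j$ is a limit of possible values of $\langle e,a_{j+1}\rangle$. By (4), $\alpha_j\leqslant F(0)\sqrt{j+1}$.

For $j\geqslant1$, set

$$g_j=\alpha_j-\alpha_{j-1},\qquad y_j=1/N(1,-\alpha_{j-1}),\qquad P_j=y_j(1,-\alpha_{j-1}).$$

By (5), the supremum defining $\chi(\alpha_j)$ is positive and is attained at $P_j$. Thus $\chi(\alpha_j)=y_jg_j$ and $g_j>0$. In particular $\alpha_1>0$, so $F(0)>0$. Testing $\chi(\alpha_{j+1})$ at $P_j$ gives

$$y_{j+1}g_{j+1}\geqslant y_j(g_j+g_{j+1})\geqslant2y_j\sqrt{g_jg_{j+1}}.$$

Hence $y_j\sqrt{g_j}$ at least doubles at each step. If $\alpha\geqslant1+F(0)\sqrt{j+1}$, testing $\chi(\alpha)$ at $P_j$ gives

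$$\chi(\alpha)\geqslant y_j(1+g_j)\geqslant2y_j\sqrt{g_j}\geqslant2^jy_1\sqrt{g_1}.$$

Take the largest such $j$ and apply (6).

(ii) Rescaling the actions reduces the claim to $\lambda=1$, and we may assume $G_T>0$. Apply Lemma 3.1 to $B_\theta(a)=\sqrt\theta\exp(\|a\|^2)$. Set $N_t=\sqrt{\theta_t}$ and $\Delta_t=a_{t+1}-a_t$. By tangency,

$$N_t\exp(\|a_{t+1}\|^2)\big(1-2\langle a_{t+1},\Delta_t\rangle\big)=\operatorname{Reg}_t(a_t)=\operatorname{Reg}_{t-1}(a_t)\geqslant0.$$

It follows that $\|a_{t+1}\|^2-\|a_t\|^2+\|\Delta_t\|^2\leqslant1$. This also holds if $N_t=0$, since both actions then vanish. Summing gives $\|\Delta_t\|\leqslant\sqrt T$ for $t\leqslant T$.

The function $\exp(\|\cdot\|^2)$ is 2-strongly convex and at least 1, so (3) yields

$$N_t-N_{t-1}\leqslant G_T\|\Delta_t\|-N_{t-1}\|\Delta_t\|^2\leqslant\min\Big\{G_T\sqrt T,\ \frac{G_T^2}{4N_{t-1}}\Big\}.$$

When $N_t$ first reaches $\frac12G_T\sqrt T$, it is at most $\frac32G_T\sqrt T$. Each later increment is at most $G_T/(2\sqrt T)$. Thus $N_T\leqslant2G_T\sqrt T$. □

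## 5. Bounded payoff vectors

In this section, $\|u_t\|\leqslant1$ and homogeneity is no longer required.

**Theorem 5.1.** *Let $B\colon\mathbb R^d\times\mathbb R_+\to\mathbb R_+$ be concave in its second variable, with $\inf_aB(a,v)/(1+\|a\|)\to\infty$ as $v\to\infty$. Suppose that some algorithm guarantees $\operatorname{Reg}_T(a)\leqslant B(a,V_T)$ for all $a$ and $T$. Then, for every $\varepsilon>0$, there is an admissible regularizer for which (1) guarantees, for all $a$ and $T$,*

$$\operatorname{Reg}_T(a)\leqslant(1+\varepsilon)B(a,V_T+\varepsilon)+\varepsilon(1+\|a\|).$$

*Proof.* Being concave and nonnegative, $B(a,\cdot)$ is nondecreasing. Let $\mathcal W$ be the set of pairs $(R,v)\in\mathbb R^{d+1}\times\mathbb R_+$ for which some algorithm guarantees

$$\langle R,(a,1)\rangle+\operatorname{Reg}_T(a)\leqslant(1+\varepsilon)B(a,v+V_T),\qquad a\in\mathbb R^d,\ T\geqslant0.$$

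Averaging the actions of two algorithms shows that $\mathcal W$ is convex. By the growth condition, every $R$ satisfies $(R,v)\in\mathcal W$ for large $v$. Hence $\tau(R)=\inf\{v:(R,v)\in\mathcal W\}$ is finite, convex and nonnegative. It is nondecreasing in the last coordinate, and $\tau(0)=0$.

To smooth $\tau$, let $\kappa(x)=\varepsilon(\sqrt{1+\|x\|^2}-1)$ and $h_0=\tau^*+\kappa$. The function $h_0$ is strictly convex. By Rockafellar (1970, Theorem 16.4), its conjugate is

$$\Phi_0(R)=\min_{\|y\|\leqslant\varepsilon}\{\tau(R-y)+\kappa^*(y)\}.$$

So $h_0$ is a regularizer. Since $\kappa^*\geqslant0=\kappa^*(0)$, we have $\min\Phi_0=\Phi_0(0)=0$, and

$$\Phi_0(R)<v\quad\Longrightarrow\quad\langle R,(a,1)\rangle\leqslant(1+\varepsilon)B(a,v)+\varepsilon(1+\|a\|)\ \text{ for all }a. \tag{7}$$

Fix $R$, a minimizer $y$, and $\eta\in(0,1]$. Let $a^\eta$ be the first action of an algorithm witnessing $(R-y,\tau(R-y)+\eta)\in\mathcal W$. Its continuation after a first payoff vector $u$ shows that

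$$\Phi_0(R+\rho(a^\eta,u))\leqslant\Phi_0(R)+\eta+\|u\|^2.$$

Write $(w,\xi)=\nabla\Phi_0(R)$, where $\xi\geqslant0$ by monotonicity. Convexity gives $\langle u,w-\xi a^\eta\rangle\leqslant\eta+\|u\|^2$ on the unit ball. Hence $\|w-\xi a^\eta\|\leqslant2\sqrt\eta$.

If $\xi=0$, then $w=0$, so $h_0$ is admissible. If $\xi>0$, then $a^\eta\to w/\xi$ as $\eta\to0$, and

$$\Phi_0(R+\rho(w/\xi,u))\leqslant\Phi_0(R)+\|u\|^2. \tag{8}$$

By (7) with $a=0$, we have $\Phi_0(0,\zeta)\to\infty$ as $\zeta\to\infty$. Choose $\bar\zeta>0$ with $\Phi_0(0,\bar\zeta)=\varepsilon/2$. Set $h(w,\xi)=h_0(w,\xi)-\bar\zeta\xi$, so that $\Phi(R)=\Phi_0(R+(0,\bar\zeta))$.

By Lemma 2.1, $\Phi(R_t)\geqslant\varepsilon/2>\min\Phi$, so the gradient never vanishes along the play. Summing (8) gives $\Phi(R_T)<V_T+\varepsilon$, and (7) concludes. □

Some algorithms have bounded regret at the origin (Orabona and Pál, 2016; Jacobsen and Cutkosky, 2022). No constant regularizer can imitate them, so the growth condition cannot be dropped.

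**Proposition 5.2.** *If $h$ is admissible and (1) guarantees $\operatorname{Reg}_T(0)\leqslant b$ for a constant $b$ and all $T$, then (1) always plays $0$.*

*Proof.* From any state that is reached, Nature can slide back to $z=0$ with steps in the unit ball. By Lemma 2.1, every such state has $\Phi\leqslant\Phi(0,b)$.

Lemma 2.4 therefore gives $x_n\to\infty$ with $\Phi(x_ne,-13b)\leqslant\Phi(0,b)$. It follows that $\Phi$ is everywhere nonincreasing in the direction $(e,0)$ (Rockafellar, 1970, Theorem 8.6). This holds for every unit vector $e$, so $\Phi$ does not depend on $z$. All actions are then $0$. □

Universality also fails for bounds that involve one statistic per coordinate. Let $e_1,e_2$ be the first two basis vectors.

**Theorem 5.3.** *Let $d\geqslant2$, let $h$ be admissible, and suppose that (1) guarantees $\operatorname{Reg}_T(0)\leqslant\lambda\sqrt T$ for all $T$. For every $n\geqslant18$, there are $i\in\{1,2\}$ and $T=2n$ payoff vectors in the unit ball such that*

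$$\sum_{t=1}^Tu_{t,i}^2\leqslant9\qquad\text{and}\qquad\operatorname{Reg}_T(\alpha e_i)\geqslant\Big(\frac\alpha2-13\lambda\Big)\sqrt n\quad\text{for all }\alpha\geqslant0.$$

*Proof.* Apply Lemma 2.4 with $k=1$ to $e_1$ and to $e_2$. This gives states $R^l=(x_le_l,\zeta^l)$ for $l=1,2$. By Lemma 2.3, one of them, $R^j$, dominates the other, $R^i$.

Play the sequence leading to $R^j$, and then slide to $x_ie_i$ in $n$ steps. These steps have norm at most $3\sqrt{2/n}\leqslant1$, and $\sum_tu_{t,i}^2=x_i^2/n\leqslant9$. The final regret against $\alpha e_i$ is at least $\alpha x_i+\zeta^i$. □

For $\alpha=\sqrt T$, this regret is $\Omega(T)$. On the same sequence, running Kwon's one-dimensional algorithm separately in each coordinate gives $O(\sqrt T\log T)$, by his Theorem 8.3.

## 6. Unbounded payoff vectors

Fix $p>1$, $q=p/(p-1)$ and $0<\beta\leqslant1/2$. Set

$$Q(a,v)=\|a\|^p+v^\beta+\|a\|\sqrt{v\log(2+\|a\|v)}.$$

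For a constant $C>0$ and a nondecreasing function $\Gamma\colon\mathbb R_+\to\mathbb R_+$, consider the guarantee

$$\operatorname{Reg}_T(a)\leqslant C\,Q(a,1+V_T)+\Gamma(G_T)\qquad\text{for all }a,\ T\text{ and }u_1,\dots,u_T\in\mathbb R^d. \tag{9}$$

The bound (2) has this form, with $p=2$, $\beta=1/2$ and $\Gamma(G)=O(G^2\log(2+G))$.

**Theorem 6.1.** *(i) If $h$ is admissible and (1) satisfies (9), then there is $c>0$ such that, for all large $G$,*

$$\Gamma(G)\geqslant c\,\big(G^{q/\beta}\log G\big)^{q/2}.$$

*If $q>3\beta$, in particular if $p\leqslant2$, this remains true when (9) is weakened by replacing $V_T$ with $TG_T^2$.*

*(ii) There is an admissible regularizer for which (1) satisfies (9) with $\Gamma(G)=C\big(G^{q/\beta}\log(2+G)\big)^{q/2}$, where $C$ depends only on $p$ and $\beta$.*

The lower bound compares a state created by one large payoff vector with a state created by a long random walk. The bound on the regret at the origin decides which of the two dominates.

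*Proof of (i).* Let $M$ be a large integer. Implied constants do not depend on $M$. Define $c_0>0$ by $Cc_0^p=c_0/2$. For payoff vectors in the unit ball, we have

$$\operatorname{Reg}_T(0)\leqslant b(T):=C(1+T)^\beta+\Gamma(1).$$

*The first state.* Play $e$ repeatedly, and let $W_t=-\zeta_t$. Apply (9) at time $M$ with $a=c_0M^{q-1}e$. This gives $W_M\geqslant(c_0/2-o(1))M^q$, so $W_M\geqslant W:=c_0M^q/3$.

Let $t\in\{1,\dots,M\}$ be the first stage with $W_t\geqslant tW/M$. Then $W_{t-1}\leqslant(t-1)W/M$ and $\langle e,a_t\rangle\geqslant W/M$. Replace $u_t$ by $-(M+t-1)e$ and stop. The resulting state is

$$R=(-Me,\zeta),\qquad\zeta\geqslant-\frac{(t-1)W}M+\frac{(M+t-1)W}M=W.$$

*The second state.* Since $q>1\geqslant2\beta$, the number $\eta=\frac12\big(\frac{q^2}{2\beta}-q\big)$ is positive. Let $k=\lfloor\eta\log M/\log13\rfloor$, and let $n$ be the largest multiple of $k$ not exceeding $c_1M^{q/\beta}$. Choose $c_1>0$ small enough that $b(2n+M)\leqslant W/2$ for large $M$.

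By Lemma 2.4, some $n$ unit payoff vectors lead from $0$ to a state $R'=(xe,\zeta')$ with

$$x=\Theta\big((M^{q/\beta}\log M)^{1/2}\big),\qquad\zeta'\geqslant-M^\eta W=-o(x^q).$$

*Comparison.* The number $x$ is an integer not exceeding $n$. The slide from $R'$ to $-Me$ in $x+M$ unit steps therefore ends with last coordinate at most $b(2n+M)<\zeta$. Hence $R'$ does not dominate $R$. By Lemma 2.3, $R$ dominates $R'$.

*The hard sequence.* Play the sequence leading to $R$, and then slide to $xe$ in $\lceil(x+M)/M\rceil$ steps. The whole sequence satisfies

$$G_T\leqslant2M,\qquad V_T=O(Mx),\qquad TG_T^2=O(M^3+Mx),\qquad\operatorname{Reg}_T(\alpha e)\geqslant\alpha x+\zeta'.$$

Since $q/(2\beta)>1$, we have $V_T=O(x^{2-\delta})$ for some $\delta>0$. If $q>3\beta$, the same is true of $TG_T^2$. For $\alpha=c_0x^{q-1}$, the term $CQ$ in (9) is then $(c_0/2+o(1))x^q$. Consequently $\Gamma(2M)\geqslant(c_0/2-o(1))x^q$. Take $M=\lfloor G/2\rfloor$. □

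For the upper bound, we use Lemma E.2 of Kwon (2026). It states that $f$ is twice continuously differentiable, that $\nabla^2f(x)\succeq\frac5{6f(x)}I$, and that

$$\sqrt{\phi((r+s)^2)}\leqslant\sqrt{\phi(r^2)}\,\Big(1+\frac s{1+r}\Big)^2,\qquad r,s\geqslant0.$$

In particular, $f(x)\leqslant(1+\|x\|)^2$. Set $\omega=\|x'-x\|/(1+\|x'\|)$. Then $f\leqslant(1+\omega)^2f(x')$ on $[x,x']$, so Taylor's formula gives $D_f(x',x)\geqslant\frac{5\|x'-x\|^2}{12(1+\omega)^2f(x')}$. Therefore

$$D_f(x',x)\geqslant\frac{\|x'-x\|^2}{10f(x')}\ \text{ if }\omega\leqslant1,\qquad D_f(x',x)\geqslant\frac1{10}\ \text{ if }\omega>1. \tag{10}$$

*Proof of (ii).* Set $E_0=0$ and, for $v>0$,

$$E_v(a)=v^\beta f(v^{1/2-\beta}a)=\sqrt{v^{2\beta}+v\|a\|^2\big(1+\log(1+v^{1-2\beta}\|a\|^2)\big)}.$$

These two expressions show that

$$E_{v'}\geqslant(v'/v)^\beta E_v\ \text{ for }v'\geqslant v>0,\qquad E_v(a)\geqslant\tfrac12\big(v^\beta+\sqrt v\|a\|\big). \tag{11}$$

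We apply Lemma 3.1 to $B_\theta(a)=\|a\|^p+E_{\sqrt\theta}(a)$. Condition (c) follows from (11), and only concavity in $\theta$ needs an argument. The function $y\mapsto\log^2(1+\sqrt y)$ is increasing and concave. For $s\geqslant0$, the function $\sqrt\theta\log(1+s\theta^{1/2-\beta})$ is thus the geometric mean of two nonnegative concave functions of $\theta$, and is concave. Hence $E_{\sqrt\theta}(a)^2$ is concave in $\theta$, and so is its square root.

Let $G=G_T$, which we may assume positive, and let $v_t=\sqrt{\theta_t}$. Fix $t\leqslant T$, and abbreviate

$$v=v_{t-1},\quad v'=v_t,\quad a=a_t,\quad a'=a_{t+1},\quad\Delta=a'-a,\quad u=u_t.$$

By Lemma 2.1 and (3),

$$0\leqslant E_{v'}(a')-E_v(a')=\langle u,\Delta\rangle-D_{\|\cdot\|^p}(a',a)-D_{E_v}(a',a). \tag{12}$$

By homogeneity, strict convexity and compactness, there is $c_p>0$ such that $D_{\|\cdot\|^p}(a',a)\geqslant c_p\|\Delta\|^p$ whenever $\|\Delta\|\geqslant\|a'\|$. Young's inequality then gives a constant $C_p$ with

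$$\|\Delta\|\geqslant\|a'\|\quad\Longrightarrow\quad\langle u,\Delta\rangle-D_{\|\cdot\|^p}(a',a)\leqslant C_pG^q. \tag{13}$$

Set $v_*=\max\{(10C_pG^q)^{1/\beta},16G^2\}$.

We first prove that $v'\leqslant\max\{2^{1/\beta}v,v_*\}$. Whether or not $\|\Delta\|\geqslant\|a'\|$, the right-hand side of (12) is at most $C_pG^q+G\|a'\|$. If $v'>2^{1/\beta}v$, then (11) gives

$$\tfrac14\big(v'^\beta+\sqrt{v'}\|a'\|\big)\leqslant\tfrac12E_{v'}(a')\leqslant C_pG^q+G\|a'\|.$$

This forces $v'\leqslant v_*$.

Now suppose that $v>v_*$, and apply (10) to $x=v^{1/2-\beta}a$ and $x'=v^{1/2-\beta}a'$. If $\omega>1$, then $\|\Delta\|>\|a'\|$. By (13), the right-hand side of (12) would be at most $C_pG^q-v^\beta/10<0$, which is impossible. So $\omega\leqslant1$, and

$$E_{v'}(a')-E_v(a')\leqslant v^\beta\Big(\frac{\|u\|\|x'-x\|}{\sqrt v}-\frac{\|x'-x\|^2}{10f(x')}\Big)\leqslant\frac{5\|u\|^2}{2v}E_v(a').$$

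By (11), $(v'/v)^\beta\leqslant1+5\|u\|^2/(2v)$. Since $\|u\|^2/v\leqslant1/16$, this gives $v'\leqslant v+C_\beta\|u\|^2$.

The two estimates together yield

$$v_T\leqslant2^{1/\beta}v_*+C_\beta V_T=O(G^{q/\beta}+V_T).$$

Put $w=G^{q/\beta}$. For every comparator $a$, we obtain

$$\operatorname{Reg}_T(a)\leqslant\|a\|^p+E_{v_T}(a)=O\big(Q(a,\max\{1+V_T,w\})\big).$$

It remains to check that $Q(a,w)=O(\|a\|^p+(w\log(2+w))^{q/2})$ for $w\geqslant1$. If $\|a\|\leqslant w^q$, this follows from Young's inequality. Otherwise $\|a\|\geqslant1$ and $\sqrt w\leqslant\|a\|^{1/(2q)}$, and it follows from $1+1/(2q)<p$. □

For $p=2$ and $\beta=1/2$, the candidate bounds are $\|a\|^2+\sqrt v f(a)$. The algorithm is then that of Kwon (2026, Section 9), with $C_0=1$ and its time-dependent term deleted. Deleting that term changes the overhead from $G^2\log G$ to $G^4\log G$, and no other constant regularizer does better.

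The lower bound is not caused by convexity. The following extension is proved in Appendix A.2.

**Proposition 6.2.** *The first assertion of Theorem 6.1(i) holds for every algorithm $a_{t+1}=\sigma(R_t)$ with $\sigma\colon\mathbb R^{d+1}\to\mathbb R^d$ locally Lipschitz.*

## 7. Convex optimization and fixed point iterations

Kwon's algorithm for bounded payoff vectors uses

$$h(\xi a,\xi)=\tfrac32\big(\xi^2f(a)^2+\xi\psi(\|a\|)\big).$$

His Proposition 8.4 exhibits unit payoff vectors for which $h^*(R_T)=O(\log^2T)$, far below his general estimate $T/5$. His Theorems 10.1 and 11.2, on convex optimization and fixed points, accordingly retain $h^*(R_T)$.

In both applications, $\|u_t\|=1$ and a solution $x_*$ satisfies $\langle u_t,x_*-a_t\rangle\geqslant0$. These two facts exclude any gain in the rate.

**Theorem 7.1.** *There is a universal constant $c>0$ with the following property. Run (1) with the above regularizer. If $\|u_t\|=1$ and $\operatorname{Reg}_t(x_*)\geqslant0$ for all $t\leqslant T$, then*

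$$h^*(R_T)\geqslant\frac{cT}{\log^3(2+\|x_*\|)}.$$

*Proof.* This regularizer arises from Lemma 3.1 with $B_\theta(a)=\frac32\psi(\|a\|)+\sqrt{6\theta}f(a)$. Set $N_t=\sqrt{6\theta_t}$, $X=\|x_*\|$ and $L=\log(2+X)$. All implied constants are universal.

Fix $t\leqslant T$, and write $r=\|a_t\|$ and $B=B_{\theta_{t-1}}$. Since $\operatorname{Reg}_{t-1}$ is the tangent to the radial function $B$ at $a_t$,

$$0\leqslant\operatorname{Reg}_{t-1}(x_*)\leqslant\tfrac32\big((1+X)\log(1+r)-r\big)+\frac{N_{t-1}}{f(a_t)}\Big(1-\frac{r^4}{1+r^2}+Xr\phi'(r^2)\Big).$$

We have $\phi'(s)\leqslant2+\log(1+s)$. Both brackets are therefore negative once $r$ exceeds a large enough multiple of $(1+X)^2$. Hence $\log(2+r)=O(L)$.

At a point of norm $y$, the Hessian of $\psi(\|\cdot\|)$ has eigenvalues $1/(1+y)$ and $\log(1+y)/y$. Since $2s\phi''(s)\leqslant2$, the eigenvalues of $\nabla^2f$ there are at most $(\phi'(y^2)+2)/\sqrt{1+y^2}$. On the ball of radius $(1+r)/2$ around $a_t$, it follows that $f=O((1+r)\sqrt L)$ and

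$$\nabla^2B\preceq\eta^{-1}I,\qquad\eta=\frac{1+r}{C_1L(1+N_{t-1})}.$$

Here the universal constant $C_1$ is taken large enough that $\eta\leqslant(1+r)/2$. At $x=a_t+\eta u_t$, we obtain

$$B_{\theta_t}(x)\geqslant\operatorname{Reg}_t(x)=B(x)-D_B(x,a_t)+\eta\geqslant B(x)+\eta/2.$$

Consequently,

$$N_t-N_{t-1}\geqslant\frac\eta{2f(x)}\geqslant\frac{c'}{L^{3/2}(1+N_T)}.$$

Summing gives $N_T(1+N_T)\geqslant c'T/L^{3/2}$. Whether $N_T\geqslant1$ or $N_T<1$, this implies $N_T^2\geqslant c''T/L^3$. □

On every instance, the Blackwell-like bounds of those two theorems are thus within a factor polylogarithmic in $\|x_*\|$ of the bounds obtained by substituting $T/5$ for $h^*(R_T)$.

## 8. Conclusion and perspectives

For unconstrained OLO, homogeneous, constant and time-dependent regularizers on the lifted cone have strictly increasing power. The first gap is exponential in the comparator norm. The second squares the exponent of $G$ when the regret at the origin is of order $\sqrt{V_T}$. The additional coordinate of Blackwell's reduction can replace the statistic $V_T$ at almost no cost, but it cannot also replace $G_T$ or a second per-coordinate statistic.

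These lower bounds concern specified classes of algorithms, and do not cover lifts with more coordinates. Theorem 5.1 gives no efficient implementation. We leave open the best constant between $\log2$ and $4$ in Theorem 4.1, and whether Proposition 6.2 holds without any regularity of $\sigma$.

## Appendix A. Postponed proofs

A.1. **Proof of Lemma 3.1.** By (b) and (c), $\theta\mapsto B_\theta(a)$ is concave and unbounded above, so its derivative is positive. Since $B_0\geqslant0$, condition (c) makes $\Phi$ finite. Condition (b) makes its epigraph convex.

If $\Phi(R)=0$, then $\Phi(R+y)\leqslant\theta$ whenever $m(\theta)\geqslant\|y\|$. By (c), $\Phi(R+y)=o(\|y\|)$, so $\nabla\Phi(R)=0$.

For $\theta>0$, the supremum $B_\theta^*(z)=\sup_a\{\langle z,a\rangle-B_\theta(a)\}$ has a unique maximizer $a(z,\theta)$, which is locally bounded. By Danskin's theorem, $B_\theta^*(z)$ is continuously differentiable in $(z,\theta)$. Its gradient in $z$ is $a(z,\theta)$, and its derivative in $\theta$ is negative.

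Where $\Phi>0$, the value $\theta=\Phi(z,\zeta)$ solves $B_\theta^*(z)+\zeta=0$. By the implicit function theorem, $\Phi$ is differentiable there, with gradient a positive multiple of $(a(z,\theta),1)$. The action is therefore the point at which $\langle R,(\cdot,1)\rangle$ touches $B_\theta$.

Let $h=\Phi^*$. Since $B_\theta$ is the supremum of its affine minorants, $h(\xi a,\xi)=\sup_\theta\{\xi B_\theta(a)-\theta\}$ for $\xi>0$. This is finite by (b), and $h(0)=0$.

Outside $\mathcal K$, $h$ is infinite, because for every $z$ we have $\Phi(z,\zeta)\leqslant1$ when $\zeta$ is sufficiently negative. Thus $\operatorname{dom}h=\operatorname{dom}\partial h=\mathcal K$. Differentiability of $\Phi$ makes $h$ strictly convex on this set (Rockafellar, 1970, Theorem 26.3). So $h$ is an admissible regularizer.

As long as all payoff vectors vanish, the regret is zero and is the tangent to $B_0$ at the action $0$. The first nonzero payoff vector makes $\theta_t$ positive, by (a), and it stays positive by Lemma 2.1. This proves tangency at all stages. Identity (3) follows by evaluating $\operatorname{Reg}_t=\operatorname{Reg}_{t-1}+\langle u_t,\cdot-a_t\rangle$ at $a_{t+1}$. □

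A.2. **Proof of Proposition 6.2.** The construction of $R=(-Me,\zeta)$ and $R'=(xe,\zeta')$ in the proof of Theorem 6.1(i) applies to any algorithm satisfying (9). Only the comparison must be replaced. Consider the scalar equation

$$Z'(y)=-\langle e,\sigma(ye,Z(y))\rangle,\qquad-M\leqslant y\leqslant x.$$

Let $Z_1$ and $Z_2$ be its maximal solutions with $Z_1(-M)=\zeta$ and $Z_2(x)=\zeta'$. Slides in $N$ steps are the Euler schemes for this equation. They converge to these solutions on compact subintervals of existence, and they add only $(x+M)^2/N$ to $V_T$.

Stop such a slide at any stage, and append a unit payoff vector opposite to the current action. Apply (9) with $a=0$ and let $N\to\infty$. This gives a constant $b_0$ such that

$$Z_i(y)+\|\sigma(ye,Z_i(y))\|\leqslant b_0$$

throughout the interval of existence. Hence $Z_i\leqslant b_0$ and $|Z_i'|\leqslant b_0-Z_i$. By Grönwall's lemma, both solutions exist on $[-M,x]$.

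For large $N$, the sequence leading to $R'$, followed by the slide, stays in the unit ball and has $V_T\leqslant n+1$. Therefore

$$Z_2(-M)\leqslant b(n+1)\leqslant W/2<Z_1(-M).$$

By uniqueness, the two solutions cannot cross, so $Z_1(x)>\zeta'$. For large $N$, the slide from $R$ to $xe$ thus ends with last coordinate above $\zeta'$, while $G_T\leqslant2M$ and $V_T=O(M^2)$. The proof now ends as that of Theorem 6.1(i). □
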